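# Benefits of depth over ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $k$, every large dimension $d$, and every width $w\ge \mathrm{poly}(d)$, there is a ReLU network with $k+1$ hidden layers of width $w$ which no linear combination of networks with $k$ hidden layers of the same width can approximate, unless the combination has $w^{\Omega(d)}$ members. The exponent is optimal up to a constant factor. The bound holds for constant squared error under the uniform distribution on the cube. The target has polynomially bounded weights, whereas the members' weights and coefficients are arbitrary reals. The members may use any semi-algebraic gates, and the same bound holds for boosted oblique decision trees of polynomial depth. For piecewise affine gates the separation also holds in $L^1$, and Fourier sparsity characterizes which rapidly repeated signals such ensembles can approximate.

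## 1. Setting and main results

A *network* with $k$ hidden layers and width $w$ has $k$ layers of at most $w$ gates each. A gate may read the input $z\in\mathbb R^d$ and all gates in earlier layers. The output is an affine function of the input and the gates. The standard gate is the ReLU gate $v\mapsto\max\{0,\langle a,v\rangle+b\}$.

An *ensemble* is a linear combination, with arbitrary real coefficients, of functions called its *members*. Boosting, random forests, averaging of networks, and widening the last hidden layer all produce ensembles.

A model can therefore grow by composition or by addition. Telgarsky (2016) compared the two by counting oscillations along a line. An ensemble of $m$ ReLU networks with $k$ hidden layers oscillates at most about $mw^k$ times, while a single network with one more layer can oscillate about $w^{k+1}$ times. This count values a layer at about $w$ members, whatever the dimension. The present work shows that in dimension $d$ a layer is worth $w^{\Theta(d)}$ members.

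### 1.1 Main result

The members may use Telgarsky's $(t,\alpha,\beta)$-semi-algebraic gates, recalled in Section 2. These include ReLU, threshold, maximization and polynomial gates. Decision trees are *oblique*, meaning each internal node tests an arbitrary halfspace.

**Theorem 1.1.** Fix integers $k,t,\alpha,\beta\ge1$. There are $c,C>0$ such that the following holds for all integers $d\ge C$ and $w\ge d^C$. Some $f:[0,1]^d\to[-1,1]$ is computed by a ReLU network with $k+1$ hidden layers, width $w$, and weights of magnitude at most $w^3$, and satisfies
$$\int_{[0,1]^d}f^2\le 0.51,\qquad \inf_{g\in\mathcal C}\int_{[0,1]^d}(f-g)^2\ge 0.49 .$$
Here $\mathcal C$ contains:

- all ensembles of at most $w^{cd}$ networks, each having $k$ hidden layers of at most $w$ $(t,\alpha,\beta)$-semi-algebraic gates;
- all ensembles of decision trees of depth at most $w^{k-3/4}$ with at most $w^{cd}$ leaves in total.

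If $\alpha=\beta=1$, then also $\inf_{g\in\mathcal C}\int_{[0,1]^d}|f-g|\ge0.49$.

Thus in squared error, exponentially many members are barely better than the zero function.

Under the uniform distribution, exponential separations between fixed depths appear to have been known only against a single hidden layer of ridge functions (Zhu and Ren, 2026, following Eldan and Shamir, 2016). Safran (2026) separated all adjacent depths with no bound on individual members, but under a distribution supported on cubes that are exponentially small relative to the domain.

Theorem 1.1 does bound the width of each member. It is therefore not a separation from *all* subexponential networks with $k$ hidden layers. For $k\ge3$, such a separation under the uniform distribution would imply new lower bounds for threshold circuits (Vardi and Shamir, 2020).

Section 3 proves the squared error bound, along with a version having explicit parameters (Theorem 3.8). The idea is to look at the ensemble on a tiny random cube. There are too many members for all of them to become polynomials there. Nevertheless, each becomes a short sum of functions of a few polynomials. Such functions obey an exact rank bound, which no choice of coefficients can evade.

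### 1.2 Companion results

Theorem 1.1 exhibits one hard function. For piecewise affine gates, the hard functions can be identified among all rapidly repeated signals. Given $h:\mathbb R^d\to\mathbb R$ with period 1 in each coordinate, let $\tau_n(h)$ be the $L^2$ error left after keeping its $n$ largest Fourier coefficients.

**Theorem 1.2** (simplification of Theorem 4.1). Fix $k,t\ge1$. There is $C$ such that the following holds. Let $h:\mathbb R^d\to[-1,1]$ be 1-periodic and $\Lambda$-Lipschitz with $\Lambda\ge1$. Let $\epsilon\in(0,1)$, set $B=Cd^9\Lambda^2/\epsilon^5$, and set $f(z)=h(Rz)$ for an integer $R\ge Bw^{k-1}$.

1. Every ensemble $g$ of $m$ networks with $k$ hidden layers of at most $w$ $(t,1,1)$-semi-algebraic gates has $\|f-g\|_2\ge\tau_n(h)-\epsilon$, where $n=(Bwm)^C$.
2. For every $n\ge 1$, some ensemble $g$ of at most $Cn^2R\Lambda\sqrt d/\epsilon$ ReLU gates has $\|f-g\|_2\le\tau_n(h)+\epsilon$.

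On such signals, members with $k$ layers are no more useful than sinusoids, up to polynomial factors. For instance, the $d$-dimensional checkerboard with slightly blurred edges has all Fourier coefficients at most $(2/\pi)^d$ in magnitude. Its rapid repetitions therefore need $2^{\Omega(d)}$ members.

The second companion result shows that Theorem 1.1 has the right order of exponent.

**Theorem 1.3.** Fix $k,t,\alpha,\beta\ge1$. There is $C$ such that the following holds for all $d,w$ and $\epsilon\in(0,1)$. Every $f:[0,1]^d\to[-1,1]$ computed with $k+1$ hidden layers of at most $w$ $(t,\alpha,\beta)$-semi-algebraic gates is within $L^2$ distance $\epsilon$ of an ensemble of $(2dw/\epsilon)^{Cd}$ ReLU gates. The same holds with decision stumps in place of ReLU gates.

Both results, and the $L^1$ part of Theorem 1.1, are treated in Section 4.

## 2. Piecewise functions and assorted notation

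The *bit* of a polynomial $P$ is the function $\mathbf 1[P\ge0]$. Norms are taken over $[0,1]^d$ unless stated otherwise.

**Definition 2.1** (Telgarsky, 2016). A gate is *$(t,\alpha,\beta)$-semi-algebraic* if there are $t$ polynomials of degree at most $\alpha$ such that, on each set where their bits are fixed, the gate is a polynomial of degree at most $\beta$.

Networks and trees will be handled through one abstraction.

**Definition 2.2.** Let $\ell\ge0$ and $W,D,r,u\ge1$ be integers.

- An *$(r,D)$-function* has the form $\phi(P_1,\dots,P_r)$. The $P_i$ are polynomials of degree at most $D$, and $\phi$ is any Borel function which is bounded on bounded sets.
- An *$(\ell,W,D)$-partition* starts from the single cell $\mathbb R^d$. In each of $\ell$ rounds, every cell chooses at most $W$ polynomials of degree at most $D$, and splits into children according to their bits. The final cells are the *leaves*.
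- A function is *$(\ell,W,D,u)$-piecewise* if it agrees with some $(u,D)$-function on each leaf of an $(\ell,W,D)$-partition. Its *resolution* is
$$N:=(20\ell WD)^\ell,\qquad\text{with }N:=1\text{ if }\ell=0 .$$

**Lemma 2.3** (Examples).

1. A network with $k$ hidden layers of at most $w$ $(t,\alpha,\beta)$-semi-algebraic gates is an ensemble of $kw+1$ functions, each $(k-1,\,tw,\,\alpha\beta^k,\,t+2^t)$-piecewise. It is also a polynomial of degree at most $\beta^k$ on each leaf of a $(k,tw,\alpha\beta^k)$-partition.
2. A decision tree of depth at most $H$ with $n$ leaves is an ensemble of $n$ functions, each $(1,H,1,1)$-piecewise.

In the first statement the last hidden layer costs no round, which is what makes adjacent depths separable. Since $\phi$ is arbitrary, that layer could equally apply any locally bounded Borel activations to polynomials of bounded degree. The proof of Theorem 1.1 with $k=1$ therefore also covers radial basis function networks with arbitrary centers, covariances and profiles.

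The next lemma replaces the count of oscillations along a line.

**Lemma 2.4.** The intersections of the leaves of an $(\ell,W,D)$-partition with an affine subspace of dimension $i\ge1$ have at most $(10\ell WD)^{\ell i}$ connected components in total.

Both lemmas are proved in Appendix A.1.

## 3. Benefits of depth over ensembles

The proof has three steps.

1. On most small cubes, an ensemble of shallow networks is a sum of functions of few polynomials.
2. Functions of few polynomials have low rank, after a suitable projection.
3. A network with one more layer can place a signal of high rank on every small cube.

### 3.1 Few layers, few polynomials

Fix $\rho>0$, and let $Z$ be uniform on $[0,1]^d$. Define the random simplex
$$\Delta_Z:=Z+\Big\{z:\ z_i\ge-\rho\text{ for all }i,\ \ \sum_i z_i\le d\rho\Big\}.$$
It contains $Z+[-\rho,\rho]^d$ and has diameter at most $3d\rho$. Its *$j$-skeleton* is the union of its faces of dimension at most $j$. A simplex is used rather than a cube because it has few low-dimensional faces.

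**Lemma 3.1.** Consider a finite partition of $\mathbb R^d$ into semi-algebraic sets. Suppose that on every affine subspace of dimension $i\ge 1$, the parts have at most $N^i$ connected components in total. Suppose $\eta:=3d^3N\rho\le1/2$. Then:

1. the expected number of parts meeting $\Delta_Z$ is at most $2(d+1)$;
2. the probability that some part meets $\Delta_Z$ but misses its $j$-skeleton is at most $2(d+1)\eta^{j+1}$.

*Proof.* Let $X_i$ count the parts which meet a face of $\Delta_Z$ of dimension $i$, but no face of smaller dimension. Clearly $X_0\le d+1$.

Suppose $i\ge1$, and a part counted by $X_i$ meets the $i$-dimensional face $Z+F$. The part misses the relative boundary of this face. Hence some component of its intersection with the affine hull of $Z+F$ lies entirely inside $Z+F$.

Fix $F$, and let $V$ be the linear subspace parallel to it. The affine hull of $Z+F$ depends only on the projection of $Z$ to $V^\perp$. Fix that projection, and choose a point in each of the at most $N^i$ components. A chosen point lies in $Z+F$ only for a set of $Z$ whose $i$-dimensional volume is at most $\mathrm{vol}_i(F)\le(3d\rho)^i$.

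The projection of $[0,1]^d$ to $V^\perp$ is a zonotope generated by $d$ vectors of length at most 1, so it has volume at most $\binom di\le d^i$. There are $\binom{d+1}{i+1}\le(d+1)d^i$ choices of $F$. By Fubini's theorem,
$$\mathbb E X_i\le(d+1)d^i\cdot d^i\cdot N^i(3d\rho)^i=(d+1)\eta^i .$$
Summing over all $i$ gives the first claim, and summing over $i>j$ gives the second. ∎

A low-dimensional skeleton supports few bit patterns. The following standard lemma converts this into a short formula. Recall that $\Sigma\subseteq\{0,1\}^W$ *shatters* $S\subseteq\{1,\dots,W\}$ if its restrictions to $S$ give all of $\{0,1\}^S$.

**Lemma 3.2** (cf. Smolensky, 1997). Every real function on $\Sigma\subseteq\{0,1\}^W$ is a linear combination of at most $|\Sigma|$ monomials $\prod_{i\in S}\sigma_i$, each with $S$ shattered by $\Sigma$.

*Proof.* If a pattern $\tau\in\{0,1\}^S$ is missing, then $\prod_{i\in S}(\sigma_i+\tau_i-1)$ vanishes on $\Sigma$. This expresses the monomial of $S$ through monomials of smaller degree. The shattered monomials therefore span all functions on $\Sigma$, and so contain a basis. ∎

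**Lemma 3.3.** Let $g$ be an ensemble of $m$ functions, each $(\ell,W,D,u)$-piecewise, and let $N$ be their resolution. Let $\epsilon\in(0,1)$, and set
$$\eta:=3d^3N\rho,\qquad X:=2(d+1)m/\epsilon .$$
Let $j,v$ be positive integers. Suppose that $\eta\le1/2$, that $X\le\eta^{-j}$, and that one of the following holds:

- **(a)** $j,v\le d$ and $(d+1)(60Dd^2/j^2)^j<2^v$;
- **(b)** $D=1$ and $v=j$.

Then with probability at least $1-2\epsilon$, the restriction of $g$ to $Z+[-\rho,\rho]^d$ is a sum of at most $X^{\ell+1}$ functions, each an $(\ell v+u,D)$-function.

*Proof.* Refine each member's partition by adding $-P$ to every list containing $P$. This at most doubles $W$, so by Lemma 2.4 the hypothesis of Lemma 3.1 holds with $N$.

By Markov's inequality and a union bound, with probability at least $1-2\epsilon$ both of the following hold.

- At most $X$ leaves meet $\Delta_Z$, counted over all members.
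- Each of these leaves meets the $j$-skeleton.

Moreover, almost surely the $j$-skeleton misses every leaf that lies in an affine subspace of codimension greater than $j$. Fix a $Z$ with all three properties.

Let $U$ be a non-leaf cell meeting $\Delta_Z$. Let $\Sigma_U$ be the set of patterns that the bits chosen by $U$ take on $U\cap\Delta_Z$. Each pattern corresponds to a child meeting $\Delta_Z$, so each pattern also occurs on the skeleton.

*Claim: $\Sigma_U$ shatters no set of more than $v$ bits.*

In case (a), the skeleton is covered by $\binom{d+1}{j+1}\le(d+1)(ed/j)^j$ affine subspaces of dimension $j$. By the sign pattern bound (A.1), any $v\le d$ of the bits take at most $(8eDd/j)^j$ patterns on each subspace. Since $8e^2<60$, they take fewer than $2^v$ patterns in total.

In case (b), suppose affine functions $P_1,\dots,P_n$ are shattered on the convex set $U\cap\Delta_Z$. The image of this set in $\mathbb R^n$ is convex and meets every closed orthant, so it contains $0$. Thus the $P_i$ have a common zero in $U\cap\Delta_Z$.

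Their linear parts are independent. Otherwise $\sum_i\lambda_iP_i\equiv0$ with some $\lambda_i>0$, which excludes the pattern where $P_i<0$ exactly when $\lambda_i>0$. The lists are closed under negation, so the leaf containing the common zero lies in $\{P_1=\dots=P_n=0\}$. This leaf meets the skeleton, hence $n\le j$. The claim follows.

Now take a leaf $U_\ell$ meeting $\Delta_Z$, with ancestors $\mathbb R^d=U_0\supseteq\dots\supseteq U_\ell$. By Lemma 3.2, on $U_{i-1}\cap\Delta_Z$ the indicator of $U_i$ equals a combination $\pi_i$ of at most $|\Sigma_{U_{i-1}}|$ monomials, each involving at most $v$ bits. Then
$$\mathbf 1_{U_\ell}=\pi_1\cdots\pi_\ell\qquad\text{on all of }\Delta_Z .$$
Indeed, if a point first leaves the chain at step $i$, then $\pi_i$ vanishes there.

Expand this product, multiply by the leaf's $(u,D)$-function, and sum over leaves. A member with $Y$ leaves meeting $\Delta_Z$ contributes at most $Y^{\ell+1}$ terms, each an $(\ell v+u,D)$-function. The numbers $Y$ sum to at most $X$. ∎

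### 3.2 Few polynomials, low rank

Split the input as $z=(x,y)\in\mathbb R^p\times\mathbb R^q$, and view a function $G(x,y)$ on a product set as the kernel of an integral operator. Its *rank* is the least $\Gamma$ for which $G=\sum_{i\le\Gamma}a_i(x)b_i(y)$ almost everywhere. Write $\|G\|_{\rm op}$ for its largest singular value. The singular value decomposition and Cauchy–Schwarz give
$$|\langle h,G\rangle|\le\|h\|_{\rm op}\sqrt{\operatorname{rank}G}\;\|G\|_2 .\tag{3.1}$$

Even one halfspace can have infinite rank, so a projection in $y$ is needed first. The projection is onto polynomials, over a domain chosen so that integration by parts lowers degrees.

**Lemma 3.4.** Let $E>D$ be even, and let $K:=\{y\in\mathbb R^q:\sum_iy_i^E\le1\}$. Let $\Pi$ be the orthogonal projection of $L^2([0,1]^p\times K)$ onto the functions which are polynomials of degree at most $s$ in $y$. Then every $(r,D)$-function $g$ satisfies
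$$\operatorname{rank}\Pi g\le E^q\,(s+1)^{r+1}\,(sD+1)^p .$$

The trivial bound is about $s^q$. The lemma improves on it when $p,r\ll q$ and $E\ll s$.

*Proof.* Write $g=\phi(P)$ with $P=(P_1,\dots,P_r)$. The rank of $\Pi g$ is the dimension of the span of the moments
$$x\mapsto\int_Ky^{\mathbf a}\,\phi(P(x,y))\,dy,\qquad|\mathbf a|\le s .$$

First suppose $\phi$ is smooth. Put $\omega(y):=1-\sum_iy_i^E$. For an integer $n\ge0$ and multi-indices $\mathbf a,\mathbf b$, define
$$I_{\mathbf a,n,\mathbf b}(x):=\int_Ky^{\mathbf a}\,\omega(y)^n\,(\partial^{\mathbf b}\phi)(P(x,y))\,dy .$$
Suppose $a_i\ge E-1$ for some $i$, and set $\mathbf a':=\mathbf a-(E-1)\mathbf e_i$. The function $\omega^{n+1}$ vanishes on the boundary of $K$, and its $y_i$-derivative is $-(n+1)Ey_i^{E-1}\omega^n$. Integration by parts gives
$$(n+1)E\,I_{\mathbf a,n,\mathbf b}=a_i'\,I_{\mathbf a'-\mathbf e_i,\,n+1,\,\mathbf b}+\sum_{l=1}^r\int_Ky^{\mathbf a'}\,\frac{\partial P_l}{\partial y_i}\,\omega^{n+1}\,(\partial^{\mathbf b+\mathbf e_l}\phi)(P)\,dy ,$$
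where the first term is absent if $a_i'=0$.

Expand $\partial P_l/\partial y_i$ into monomials. The right side becomes a combination of functions $I$ whose coefficients are polynomials in $x$ of degree at most $D$. In each of these functions, $n$ has grown by 1 and $|\mathbf b|$ has grown by at most 1. Meanwhile $|\mathbf a|$ has dropped by at least $E-D\ge1$.

Starting from a moment $I_{\mathbf a,0,0}$, the reduction therefore stops within $s$ steps. Every moment lies in the span of the functions
$$x^{\mathbf c}\,I_{\mathbf a,n,\mathbf b}(x)\qquad\text{with}\quad\max_ia_i<E-1,\quad n\le s,\quad|\mathbf b|\le s,\quad|\mathbf c|\le sD .$$
Counting these functions gives the bound.

For general $\phi$, let $\lambda$ be the image under $P$ of Lebesgue measure on $[0,1]^p\times K$. Smooth functions are dense in $L^2(\lambda)$. Along a smooth sequence converging to $\phi$, the moments converge in $L^2([0,1]^p)$. Their Gram matrices converge too, so the rank bound passes to the limit. ∎

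### 3.3 One more layer, high rank

From now on $q=16p$ and $d=17p$. The coordinates of $y$ are written $y_{il}$, with $1\le i\le p$ and $0\le l\le15$. Let $|s|_{\mathbb T}$ be the distance from $s$ to the nearest integer. For an integer $A\ge2$, define the 1-periodic signal
$$h_A(x,y):=\cos\Big(\pi A\sum_{i=1}^p\sum_{l=0}^{15}\big|A^lx_i+y_{il}\big|_{\mathbb T}^2\Big).$$
Each $x_i$ is read at sixteen scales, so the short vector $x$ behaves as though it had $q$ coordinates.

**Lemma 3.5.** The signal $h_A$ is $\pi A$-Lipschitz in each $y_{il}$, and
$$\|h_A\|_{\rm op}^2\le\Big(\frac{2+\ln A}{A}\Big)^q,\qquad\Big|\,\|h_A\|_2^2-\frac12\Big|\le A^{-1/2}.$$

The proof is a Fourier computation, given in Appendix A.2. Together with the rank bound, it settles the problem on a single cube.

**Proposition 3.6.** There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/4$ and $A\ge(dD/\epsilon)^{C_0}$. If $g$ is a sum of at most $A^p$ functions, each an $(r,D)$-function with $r<p$, then
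$$\|h_A-g\|_2^2\ge\tfrac12-2\epsilon .$$

*Proof.* Let $E$ be the least even integer exceeding $\max\{D,q^2/\epsilon\}$. Set $n:=\lceil(\pi qA/\epsilon)^2\rceil$ and $s:=qn$. For $C_0$ large enough,
$$sD+1\le A^3,\qquad E(2+\ln A)\le A^{1/2},\qquad A^{-1/2}\le\epsilon/2 .$$

Let $K:=\{y:\sum_{i,l}(2y_{il}-1)^E\le1\}\subseteq[0,1]^q$. This set contains a cube of side $q^{-1/E}$, so its volume is at least $q^{-q/E}\ge1-\epsilon$. For the rest of the proof, work in $L^2([0,1]^p\times K)$. Restricting to this set can only decrease $\|h_A-g\|_2$ and $\|h_A\|_{\rm op}$, and it decreases $\|h_A\|_2^2$ by at most $\epsilon$.

Let $\Pi$ project onto polynomials of degree at most $s$ in $y$. After an affine change of $y$, Lemma 3.4 applies to each term of $g$. Hence
$$\operatorname{rank}\Pi g\le A^p\cdot E^q\cdot A^{3p}\cdot A^{3p}=A^{7p}E^q .$$
By Lemma 3.5,
$$\|h_A\|_{\rm op}^2\operatorname{rank}\Pi g\le A^{7p}A^{-q/2}=A^{-p}.$$

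For each $x$, the Bernstein polynomial of $h_A(x,\cdot)$ with degree $n$ in each coordinate has uniform error at most $q\pi A/(2\sqrt n)\le\epsilon/2$. Thus $\|h_A-\Pi h_A\|_2\le\epsilon/2$. By (3.1),
$$|\langle h_A,g\rangle|\le|\langle h_A,\Pi g\rangle|+|\langle h_A-\Pi h_A,g\rangle|\le(A^{-p/2}+\epsilon/2)\|g\|_2\le\epsilon\|g\|_2 .$$
Consequently
$$\|h_A-g\|_2^2\ge\|h_A\|_2^2-2\epsilon\|g\|_2+\|g\|_2^2\ge\|h_A\|_2^2-\epsilon^2\ge\tfrac12-\tfrac\epsilon2-\epsilon-\epsilon^2\ge\tfrac12-2\epsilon .\qquad∎$$

It remains to place a copy of $h_A$ on every small cube. Divide $[0,1]^d$ into $R^d$ equal cubes. Call $f$ an *$R$-fold repetition* of $h$ if, on each such cube, $f$ is $h$ composed with an affine bijection from that cube onto $[0,1]^d$.

Repetitions come from Telgarsky's triangle waves. Let $T_b:[0,1]\to[0,1]$ be the continuous function with $T_b(0)=0$ which maps each interval $[i/b,(i+1)/b]$ affinely onto $[0,1]$. It is applied coordinatewise to vectors, and it satisfies $T_b\circ T_{b'}=T_{bb'}$.

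**Lemma 3.7.** Let $a,b,k$ be positive integers. The function
$$f_0(z):=h_A\big(a\,T_{b^{k-1}}(z)\big)$$
is an $ab^{k-1}$-fold repetition of $h_A$. It is within uniform distance $d/A$ of a function $f:[0,1]^d\to[-1,1]$ computed by a ReLU network with $k+1$ hidden layers, width at most $\max\{db,\,4daA^{16}\}$, and weights of magnitude at most $2dabA^{15}$.

*Proof.* The first claim follows from the periodicity of $h_A$. For the second, recall that a continuous piecewise affine function with $n$ pieces on a bounded interval is a constant plus a combination of $n$ ReLU gates.

- Each of the first $k-1$ layers applies $T_b$ to every coordinate, using $db$ gates. Call the result $(x,y)$.
- Layer $k$ interpolates $s\mapsto\pi A|s|_{\mathbb T}^2$ at the multiples of $1/(2A)$. It applies the interpolant to each $a(A^lx_i+y_{il})\in[0,2aA^{15}]$. Each of these $q$ terms uses $4aA^{16}$ gates and has error at most $\pi/(16A)$.
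- Layer $k+1$ interpolates the cosine on $[0,Aq]$ at the multiples of $1/A$, and applies the interpolant to the sum of the $q$ terms. This uses $A^2q$ gates and adds error at most $1/(8A^2)$.

The total error is at most $d/A$. The weights and biases are at most $2abA^{15}$ in the first $k$ layers, and at most $\max\{2\pi A,Aq\}$ afterwards. ∎

### 3.4 Proof of Theorem 1.1

The three steps combine into the following general statement.

**Theorem 3.8.** Let $d=17p$, $0<\epsilon\le1/4$ and $A\ge(dD/\epsilon)^{C_0}$. Let $f_0$ be an $R$-fold repetition of $h_A$. Let $g$ be an ensemble of $m$ functions, each $(\ell,W,D,u)$-piecewise with resolution $N$, and suppose $\eta:=3d^3N/R\le1/2$. Suppose that $j,v$ satisfy condition (a) of Lemma 3.3, that $\ell v+u<p$, and that
$$\frac{2(d+1)m}{\epsilon}\le\min\big\{\eta^{-j},\ A^{p/(\ell+1)}\big\}.$$
Then $\|f_0-g\|_2^2\ge\frac12-3\epsilon$.

*Proof.* Apply Lemma 3.3 with $\rho=1/R$. The grid cube containing $Z$ lies within $Z+[-\rho,\rho]^d$. So on at least a $1-2\epsilon$ fraction of the grid cubes, $g$ is a sum of at most $A^p$ functions, each an $(\ell v+u,D)$-function. Affine changes of variables preserve this form. Applying Proposition 3.6 on each such cube gives
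$$\|f_0-g\|_2^2\ge(1-2\epsilon)\big(\tfrac12-2\epsilon\big)\ge\tfrac12-3\epsilon .\qquad∎$$

*Proof of Theorem 1.1 (squared error).* It suffices to treat $d=17p$. In general, let $f$ ignore up to sixteen coordinates, apply the result for each fixed value of those coordinates, and adjust $c$ and $C$. Below, $c$ is chosen small in terms of $(k,t,\alpha,\beta)$, and then $C$ is chosen large.

*The target.* Set
$$\epsilon:=10^{-3},\quad D:=\alpha\beta^k,\quad u:=t+2^t,\quad A:=\lfloor w^{1/200}\rfloor,\quad a:=\lfloor w^{1/2}\rfloor,\quad b:=\lfloor w/d\rfloor .$$
Take $f_0$ and $f$ from Lemma 3.7. Since $w\ge d^C$, the network for $f$ has width at most $w$ and weights at most $w^3$. For the same reason, $A\ge(dD/\epsilon)^{C_0}$ and $\|f-f_0\|_\infty\le\epsilon$. The repetition count is
$$R=ab^{k-1}\ge w^{k-1/2}/(2d)^k .$$

*The ensemble.* By Lemma 2.3, each $g\in\mathcal C$ is an ensemble of $m\le(kw+1)w^{cd}$ piecewise functions. These have at most $k$ rounds, degree at most $D$, at most $u$ polynomials per leaf, and resolution $N=O(w^{k-3/4})$. Hence, for large $C$,
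$$\eta=3d^3N/R\le w^{-1/5}.$$

*The parameters $j$ and $v$.* Choose $\gamma\in(0,1/2)$ with $(60D/\gamma^2)^{2\gamma}\le2^{1/(100k)}$. Set $j:=\lceil\gamma d\rceil$ and $v:=\lfloor p/(2k)\rfloor$. For large $d$, one has $kv+u<p$, $j\le2\gamma d$, and
$$(d+1)(60Dd^2/j^2)^j\le(d+1)2^{d/(100k)}<2^v .$$

*The size condition.* For large $d$, one has $2(d+1)m/\epsilon\le w^{2cd}$. On the other side,
$$\eta^{-j}\ge w^{\gamma d/5},\qquad A^{p/(k+1)}\ge w^{d/(6800(k+1))}.$$
Both exceed $w^{2cd}$ when $c$ is small.

Theorem 3.8 now gives $\|f_0-g\|_2^2\ge0.497$, so $\|f-g\|_2^2\ge(\sqrt{0.497}-\epsilon)^2\ge0.49$. Lemma 3.5 gives $\|f\|_2^2\le(\sqrt{0.501}+\epsilon)^2\le0.51$. ∎

## 4. Extent and limitations of the separation

When $D=1$, Lemma 3.3 produces functions of a few linear forms. Smoothing on a ball turns these into polynomials in the same forms. The translates of such a polynomial span a small space, whereas the translates of a periodic signal span a space described by its Fourier coefficients. Comparing the two gives a bound for every signal.

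**Theorem 4.1.** There is an absolute constant $C_1$ with the following property. Let $h:\mathbb R^d\to[-1,1]$ be 1-periodic and $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $\epsilon\in(0,1)$. Let $g$ be an ensemble of $m$ functions, each $(\ell,W,1,u)$-piecewise with resolution $N$. Set
$$B:=C_1d^9\Lambda^2/\epsilon^5,\qquad n:=(Bm)^{3\ell+u+1}.$$
Let $f(z):=h(aT_b(z))$ for positive integers $a,b$ with $a\ge B$ and $ab\ge BN$. Then:

1. $\|f-g\|_2\ge\tau_n(h)-\epsilon$;
2. if $4^dn^2\max_\nu|\hat h(\nu)|\le1$, then $\|f-g\|_1\ge\|h\|_2^2-\epsilon$.

The smoothing step is the following lemma, in which norms use the uniform probability measure on the ball.

**Lemma 4.2.** For a Euclidean ball of radius $L$ in $\mathbb R^d$ and an integer $s\ge1$, there is a linear operator $S$ with three properties.

1. It is a contraction on both $L^1$ and $L^2$.
2. If $h$ is $\Lambda$-Lipschitz, then $\|Sh-h\|_\infty\le\Lambda L\sqrt{2(d+1)/s}$.
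3. If $g$ depends only on the orthogonal projection to a subspace, then $Sg$ is a polynomial of degree at most $s$ in that projection.

Part 1 of Theorem 4.1 yields the lower bound in Theorem 1.2, and part 2 yields the $L^1$ claim of Theorem 1.1.

The upper bound of Theorem 1.3 also comes from Fourier analysis. A bounded network has limited variation along every line, whatever its weights. This confines most of its Fourier mass to a box of side $(2dw/\epsilon)^{O(1)}$. The proofs are in Appendix A.3.

## 5. Bibliographic notes and open problems

Telgarsky (2016) introduced semi-algebraic gates, and used triangle waves to separate deep networks from shallow networks and from boosted trees. Those bounds are exponential in the depth, but polynomial when the depth is fixed. That paper asks about adjacent depths in high dimension, and about families of hard functions such as repeated signals. Theorems 1.1 and 1.2 answer these questions for ensembles.

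For one hidden layer, exponential lower bounds begin with Eldan and Shamir (2016), who used a specially chosen distribution. Daniely (2017) and Bortolotto, Ganacim and Oliveira (2026) treated spherical and Gaussian inputs under weight bounds. Closest to the present work, Zhu and Ren (2026) handle the uniform cube and sums of arbitrary ridge functions. They too use a rank argument to dispose of unbounded coefficients. Their rank bound relies on each summand depending on a single direction, and so does not cover deep members or curved boundaries. The hierarchy of Safran (2026) is incomparable with Theorem 1.1, as explained in Section 1.1.

Several ingredients have classical sources.

- Lemma 3.1 adapts the argument of Vitushkin (1955), which controls how many small cubes a set meets by counting components of its plane sections; see Yomdin and Comte (2004). Its use here resembles the random restrictions of Håstad (1986).
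- Rank across a partition of the variables is a standard tool in algebraic complexity (Nisan and Wigderson, 1996). The unbalanced partition is suggested by Garg, Kayal and Saha (2020) and Limaye, Srinivasan and Tavenas (2021), whose lower bounds concern exact computation of polynomials.
- The integration by parts in Lemma 3.4 is a form of the Griffiths–Dwork reduction (Griffiths, 1969).
- The passage from ridge functions to ridge polynomials on a ball goes back to Logan and Shepp (1975). Lemma 4.2 uses the de la Vallée Poussin kernel, and inequality (A.2) follows the idea of Borwein and Erdélyi (2006).

Several questions remain. The constant $c$ in Theorem 1.1 deteriorates with $k$, and its true dependence on $k$ is not determined here. The $L^1$ bound is proved only for piecewise affine gates, and no bound is proved for the classification error of a thresholded ensemble. The trees may have exponentially many leaves, but their depth is polynomially bounded. Removing that bound would separate networks with two hidden layers from all subexponential boosted trees.

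## Appendix A. Deferred proofs

### A.1 Deferred proofs from Section 2

*Proof of Lemma 2.3.* Fix the bits of all gates in the first $i-1$ layers. Each of these gates is then a polynomial in the input of degree at most $\beta^{i-1}$. The bits of layer $i$ are therefore bits of at most $tw$ polynomials of degree at most $\alpha\beta^{i-1}$. These polynomials define round $i$. After $k$ rounds, the whole network is a polynomial of degree at most $\beta^k$ on each leaf.

After only $k-1$ rounds, each gate is determined on each cell by its $t$ predicate polynomials and its at most $2^t$ value polynomials. The network is a combination of at most $kw$ gates and one affine function. This proves the first part.

A tree is the sum, over its leaves, of a constant times the indicator of an intersection of at most $H$ halfspaces. Each such term needs one round. ∎

The next proof uses a theorem of Basu, Pollack and Roy (2005). Given $W$ polynomials of degree at most $D$ on $\mathbb R^i$, partition $\mathbb R^i$ according to their signs in $\{-,0,+\}$. The total number of connected components of the parts is at most
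$$D(2D-1)^{i-1}\sum_{l=0}^i\binom Wl4^l .\tag{A.1}$$
The coarser partition by bits obeys the same bound. The quantity (A.1) is at most $(10WD)^i$. When $W,i\le d$, it is also at most $(8eDd/i)^i$.

*Proof of Lemma 2.4.* The case $\ell=0$ is trivial. Otherwise, applying (A.1) in each round shows that at most $(10WD)^{(\ell-1)i}$ cells of round $\ell-1$ meet the subspace. The children of any one of these cells are bit pattern sets for the at most $\ell W$ polynomials chosen by that cell and its ancestors. By (A.1), they have at most $(10\ell WD)^i$ components in total. ∎

### A.2 Deferred proofs from Section 3

*Proof of Lemma 3.5.* The function $s\mapsto|s|_{\mathbb T}^2$ is 1-Lipschitz, which gives the first claim.

Let $\chi(s):=\exp(\mathrm i\pi A|s|_{\mathbb T}^2)$. Then $h_A=\operatorname{Re}H$, where $H$ is the tensor product of $p$ copies of the kernel
$$H_1(x,y):=\prod_{l=0}^{15}\chi(A^lx+y_l),\qquad x\in[0,1],\ y\in[0,1]^{16}.$$
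Thus $\|h_A\|_{\rm op}\le\|H_1\|_{\rm op}^p$.

The numbers $|\hat\chi(n)|^2$ form a probability distribution on $\mathbb Z$. Its characteristic function is
$$\kappa(\tau):=\sum_n|\hat\chi(n)|^2e^{2\pi\mathrm in\tau}=\int_{-1/2}^{1/2}\chi(s+\tau)\overline{\chi(s)}\,ds .$$
Let $\tau=j/A$ with $0<j<A$. On $[-\frac12,\frac12-\tau]$, the integrand is a unimodular constant times $e^{2\pi\mathrm ijs}$. On the rest of the interval, it is a unimodular constant times $e^{2\pi\mathrm i(j-A)s}$. Hence
$$|\kappa(j/A)|\le\frac1{\pi j}+\frac1{\pi(A-j)} .$$
By Fourier inversion on $\mathbb Z/A\mathbb Z$, each residue class modulo $A$ has probability at most
$$\frac1A\sum_{j=0}^{A-1}|\kappa(j/A)|\le\frac{2+\ln A}{A}=:\theta .$$

The kernel of $H_1H_1^*$ is $\prod_l\kappa(A^l(x-x'))$. This is a convolution on the circle. Its eigenvalues are the probabilities $\Pr[\sum_lA^ln_l=\nu]$ for $\nu\in\mathbb Z$, where $n_0,\dots,n_{15}$ are independent samples from the distribution above. The equation determines $n_0$ modulo $A$. Given $n_0$, it determines $n_1$ modulo $A$, and so on. Each eigenvalue is therefore at most $\theta^{16}$, which gives $\|h_A\|_{\rm op}^2\le\theta^q$.

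Finally, integrating over $y$ first gives $\|h_A\|_2^2=\frac12+\frac12\operatorname{Re}\big[(\int\chi^2)^q\big]$. In the integral $\int\chi^2=\int_{-1/2}^{1/2}e^{2\pi\mathrm iAs^2}ds$, the range $|s|\le1/(2\sqrt A)$ contributes at most $A^{-1/2}$. By integration by parts, each remaining interval contributes at most $1/(\pi\sqrt A)$. So $|\int\chi^2|\le\min\{1,2A^{-1/2}\}$, and the last claim follows. ∎

### A.3 Deferred proofs from Section 4

*Proof of Lemma 4.2.* By translation and scaling, consider the unit ball. Deleting the last two coordinates maps the uniform measure on the unit sphere of $\mathbb R^{d+2}$ to the uniform measure on the ball.

Lift a function to the sphere, and apply the symmetric Markov kernel proportional to $(1+\langle\xi,\xi'\rangle)^s$. The result is invariant under rotations of the last two coordinates, so it descends to the ball. This defines $S$. Property 1 follows from Jensen's inequality.

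Under this kernel, $|\xi-\xi'|^2/4$ has the beta distribution with parameters $\frac{d+1}2$ and $s+\frac{d+1}2$. Thus $\mathbb E|\xi-\xi'|^2\le2(d+1)/s$, which gives property 2.

Suppose $g$ depends only on the projection to $V\subseteq\mathbb R^d$. Its smoothed lift is a polynomial of degree at most $s$ which is invariant under the orthogonal group of $V^\perp\subseteq\mathbb R^{d+2}$. It is therefore a polynomial in $\xi_V$ and $|\xi_{V^\perp}|^2=1-|\xi_V|^2$. This gives property 3. ∎

*Proof of Theorem 4.1.* Set
$$\delta:=\epsilon/7,\qquad L:=3d^{3/2}/\delta,\qquad s:=\lceil2(d+1)(\Lambda L/\delta)^2\rceil,\qquad\rho:=L/(ab).$$
Choose $C_1$ so that $B\ge3d^3L(s+1)$. Then $\eta=3d^3N\rho\le1/(s+1)$.

*Restriction to a ball.* Let $X:=2(d+1)m/\delta$, so that $X\le(s+1)m$. Let $j$ be the least integer with $(s+1)^j\ge X$. Apply case (b) of Lemma 3.3, with $\delta$ in place of $\epsilon$.

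Call $Z$ *good* if the conclusion of that lemma holds, and the ball of radius $\rho$ around $Z$ lies in one of the $b^d$ cubes on which $T_b$ is affine. The second condition fails with probability at most $2dL/a\le\delta$. So $Z$ is good with probability at least $1-3\delta$.

Fix a good $Z$, and use $aT_b(z)$ as the variable on its ball. The ball becomes a ball $\mathbb B$ of radius $L$, and $f$ becomes $h$. The ensemble $g$ becomes a sum of at most $X^{\ell+1}$ functions, each depending on at most $\ell j+u$ linear forms.

By Lemma 4.2, $G:=Sg$ lies in a translation-invariant space $\mathcal V$ of polynomials with
$$\dim\mathcal V\le X^{\ell+1}(s+1)^{\ell j+u}\le X^{2\ell+1}(s+1)^{\ell+u}\le n .$$
In both the normalized $L^1$ and $L^2$ norms on $\mathbb B$, the lemma also gives
$$\|h-G\|\le\|h-g\|+\delta .$$

Let $\zeta$ be uniform on the concentric ball of radius $L-3\sqrt d$, which has at least a $1-\delta$ fraction of the volume of $\mathbb B$. Let $y,y'$ be uniform on $[0,1]^d$, with all three variables independent. Then $\zeta+y+y'$ lies in $\mathbb B$, and its density is at most $1/(1-\delta)$ times the uniform density.

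For fixed $\zeta$, the kernel $(y,y')\mapsto G(\zeta+y+y')$ has rank at most $n$. The kernel $(y,y')\mapsto h(\zeta+y+y')$ has singular values $|\hat h(\nu)|$.

*Part 1.* By the Eckart–Young theorem, $\mathbb E\,(h-G)^2(\zeta+y+y')\ge\tau_n(h)^2$. Hence
$$\|h-g\|_{L^2(\mathbb B)}\ge\sqrt{1-\delta}\,\tau_n(h)-\delta\ge\tau_n(h)-2\delta .$$
The balls around good $Z$ lie in $[0,1]^d$, and a uniform point of the ball around $Z$ has density at most 1. Averaging over good $Z$ therefore gives $\|f-g\|_2\ge\tau_n(h)-5\delta$.

*Part 2.* Take an Auerbach basis $(v_i)$ of $\mathcal V$ for the norm of $L^1([0,1]^d)$, so that the basis vectors and the coordinate functionals all have norm 1. Some $z_0\in[0,1]^d$ has $\sum_i|v_i(z_0)|\le n$. Thus $|v(z_0)|\le n\int_{[0,1]^d}|v|$ for all $v\in\mathcal V$. By translation invariance,
$$|G(z)|\le n\int_{z+[-1,1]^d}|G|\qquad\text{for all }z .\tag{A.2}$$

Write $\mu:=\max_\nu|\hat h(\nu)|$. For fixed $\zeta$, inequalities (3.1) and (A.2) give
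$$\big|\mathbb E_{y,y'}(hG)(\zeta+y+y')\big|\le\mu n^{3/2}\int_{\zeta+[-1,3]^d}|G| .$$
By hypothesis, $4^d\mu n^{3/2}\le n^{-1/2}\le\delta$. Averaging over $\zeta$ yields
$$\big|\mathbb E\,(hG)(\zeta+y+y')\big|\le\frac{\delta}{1-\delta}\,\|G\|_{L^1(\mathbb B)}.$$

Put $J:=\|h-G\|_{L^1(\mathbb B)}$, so that $\|G\|_{L^1(\mathbb B)}\le1+J$. Evaluate $h^2\le|h-G|+hG$ at $\zeta+y+y'$ and take expectations. This gives
$$(1-\delta)\|h\|_2^2\le J+\delta(1+J).$$
If $J\le1$, it follows that $J\ge\|h\|_2^2-3\delta$, and otherwise this is trivial. Thus $\|h-g\|_{L^1(\mathbb B)}\ge\|h\|_2^2-4\delta$. Averaging over good $Z$ gives $\|f-g\|_1\ge\|h\|_2^2-7\delta$. ∎

*Proof of Theorem 1.1 ($L^1$ error).* Keep the notation of Section 3.4, where now $D=1$. Apply Theorem 4.1 to $h_A$, with $b^{k-1}$ in place of $b$.

For large $C$, the signal $h_A$ is $A^{17}$-Lipschitz, so $B\le A^{35}\le w^{1/5}$. Hence $a\ge B$ and $R\ge BN$. Also $n\le w^{2cd(3k+u+1)}$, so $n^2\le A^{3p}$ for small $c$.

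Each Fourier character is a kernel of rank one and norm one. By Lemma 3.5,
$$\max_\nu|\hat h_A(\nu)|\le\|h_A\|_{\rm op}\le A^{-4p}.$$
Since $4^d\le A^p$, the hypothesis of part 2 holds. It gives $\|f_0-g\|_1\ge0.498$, and so $\|f-g\|_1\ge0.49$. ∎

The remaining two proofs use one elementary fact. A $\Lambda$-Lipschitz ridge function on $[0,1]^d$ is within uniform distance $\delta$ of an ensemble of $O(1+\Lambda\sqrt d/\delta)$ ReLU gates, or of as many stumps. This follows by interpolation along its direction.

*Proof of Theorem 1.2.* Part 1 is Theorem 4.1 with $b=1$ and $a=R$, combined with Lemma 2.3.

For part 2, keep the $n$ largest Fourier terms of $h$ and take the real part. Since $R$ is an integer, substituting $Rz$ gives an approximation to $f$ with error at most $\tau_n(h)$. The Lipschitz condition gives $2\pi|\nu||\hat h(\nu)|\le\Lambda$, so each term is an $R\Lambda$-Lipschitz ridge function of $z$. Approximate each term to within $\epsilon/n$. ∎

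*Proof of Theorem 1.3.* By Lemmas 2.3 and 2.4, every axis-parallel line splits into $O(w^{k+1})$ intervals on which $f$ is a polynomial of bounded degree. Since $|f|\le1$, the periodic extension of $f$ has variation at most $V=O(w^{k+1})$ per period along each such line.

By Parseval's identity, for each coordinate $i$ and each $\tau>0$,
$$\sum_\nu4\sin^2(\pi\nu_i\tau)\,|\hat f(\nu)|^2=\|f(\cdot+\tau\mathbf e_i)-f\|_2^2\le2V\tau .$$
Average this over $\tau\in[0,1/L]$. When $|\nu_i|\ge L$, the average of $4\sin^2(\pi\nu_i\tau)$ is at least 1. Hence
$$\sum_{|\nu_i|\ge L}|\hat f(\nu)|^2\le V/L .$$

Take $L:=\lceil4dV/\epsilon^2\rceil$. The $n\le(2L)^d$ terms with $\|\nu\|_\infty<L$ approximate $f$ to within $\epsilon/2$. The real part of each is a $2\pi L\sqrt d$-Lipschitz ridge function. Approximating each to within $\epsilon/(2n)$ uses $O(n^2dL/\epsilon)\le(2dw/\epsilon)^{Cd}$ gates or stumps in total. ∎
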